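\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Tempered Hermite process: total variation, singularity and
estimation of the tempering factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z^\lambda$ be the tempered Hermite process of order $k$, index
$H\in(1/2,1)$ and tempering factor $\lambda\ge0$, and put $\gamma=2(1-H)/k$.
For $k\ge2$, we prove that the total variation distance between $N$
observations of $Z^\lambda$ and of $Z^\mu$, taken with step $\Delta$, has the
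exact order $\min\{1,\sqrt N\Delta^\gamma|\lambda^\gamma-\mu^\gamma|\}$. This
holds uniformly in $N$, provided $\lambda\Delta$ and $\mu\Delta$ stay below a
constant. Hence the convergence to the Hermite process as $\lambda\to0$ has the
exact rate $\lambda^\gamma$ on a fixed regular grid, and it fails in total
variation on $C[0,T]$, where distinct factors give mutually singular laws. When
$k\ge2$, $H$ and the scale are known, the minimax rate for estimating
$\lambda^\gamma$ from $N$ equally spaced observations in a fixed interval is
$N^{\gamma-1/2}$. The singularity is absent for $k=1$, is removed by an explicit
linear drift for $k=2$, and is removed by no Lipschitz drift for $k\ge3$.
\end{abstract}

\noindent{\bf 2010 AMS Classification Numbers:} 60G22, 60G30, 60H07, 62M09.

\smallskip
\noindent{\bf Key Words and Phrases:} Hermite process; Tempering; Total
variation; Singular measures; Minimax lower bound.

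\section{Introduction}

Hermite processes are the basic self-similar processes with stationary
increments that live in a fixed Wiener chaos. Sabzikar \cite{sab} removed their
long memory by inserting an exponential factor in the kernel, which gives
\begin{equation}\label{process}
Z^\lambda(t)=\int_{\R^k}'\int_0^t\prod_{i=1}^k(s-x_i)_+^{d-1}
e^{-\lambda(s-x_i)_+}\,ds\,W(dx_1)\cdots W(dx_k),
\qquad d=\frac12-\frac{1-H}{k}.
\end{equation}
Here $W$ is a two-sided Brownian motion. We always take $H\in(1/2,1)$, so that
$Z^0$ is a multiple of the Hermite process. Araya \cite{araya} extended the
construction to the generalized kernels of Bai and Taqqu \cite{bai}. For the
process \eqref{process} with $k=2$, he computed the cumulants and deduced that
the finite dimensional distributions of $Z^\lambda$ converge to those of the
Rosenblatt process as $\lambda\to0$ \cite[Lemma 8]{araya}.

The purpose of this work is to find how far that limit theorem can be
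strengthened. Tempering is designed to act on time scales of order $1/\lambda$,
so one may expect it to be almost undetectable in a much shorter window. This
turns out to be false for every $k\ge2$. Let $P^\lambda_{N,\Delta}$ be the law of
$(Z^\lambda(\Delta),\dots,Z^\lambda(N\Delta))$. Our main result,
Theorem~\ref{main}, states that for $k\ge2$
\begin{equation}\label{intro}
\dtv\big(P^\lambda_{N,\Delta},P^\mu_{N,\Delta}\big)\asymp
\min\big\{1,\sqrt N\,\Delta^\gamma|\lambda^\gamma-\mu^\gamma|\big\},
\qquad \gamma=\frac{2(1-H)}{k},
\end{equation}
whenever $\lambda\Delta,\mu\Delta\le\varepsilon_0$. The number $\varepsilon_0>0$
and the implied constants depend only on $k$ and $H$. We have $\gamma<1/2$, so
refining the grid in a fixed window separates the two laws. Indeed, the laws of
$Z^\lambda$ and $Z^\mu$ on $C[0,T]$ are mutually singular for all
$\lambda\ne\mu$ and $T>0$. We also identify the cause, which is a change of Wick
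ordering (Theorem~\ref{equiv}), and we obtain the minimax risk for the
estimation of $\lambda^\gamma$ (Theorem~\ref{minimax}).

In the Gaussian case $k=1$, the process \eqref{process} is a tempered fractional
Brownian motion of the second kind \cite{sab-sur}. Inference for tempered
Gaussian models is studied, for instance, in \cite{bon,omari}. For $k=1$ the laws
on a bounded interval are equivalent for all values of $\lambda$. This is the
familiar phenomenon that prevents consistent estimation of the range of a
Mat\'ern process on a bounded interval \cite{zhang}.

For $k\ge2$, the closest work that we know is that of \v{C}oupek,
K\v{r}\'{\i}\v{z} and Maslowski \cite{ckm}. They proved that equations driven by
the untempered Rosenblatt process have singular laws for different drifts. When
$k=2$, Theorem~\ref{equiv} reduces our singularity statement to a drift question
of that kind. We are not aware of earlier results on singularity under a change
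of tempering of a Hermite process, or on either inequality in \eqref{intro}.

The proofs use several known ideas. The change of Wick ordering under a change
of mass is classical in Euclidean field theory \cite{simon}. For the upper bound
we write a score as a divergence, as in \cite{gobet}. Malliavin nondegeneracy of
Hermite vectors of a fixed dimension was established in \cite{lnnt1,lnnt2,mol}.
We need the sharp dependence on the dimension, and we obtain it from directions
that move one increment and leave all the others unchanged. For the lower bound,
the starting point is the observation of Tudor and Viens \cite{tv} that the
leading term in the quadratic variation of the Rosenblatt process can be
cancelled with the process itself. We cancel all the long memory terms, in every
order $k\ge2$, by a condition analogous to a high Hermite rank \cite{bm}. The
main point is to show that this cancellation does not destroy the information on
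$\lambda$.

Section 2 fixes the notation. Section 3 describes the effect of a change of the
tempering factor. Sections 4 and 5 prove the upper and the lower bound in
\eqref{intro}. Section 6 contains the statistical consequences, including a lower
bound in the regression model of \cite{araya}. The standard facts that we use are
stated in Section 7, with labels (A1)--(A5).

\section{Preliminaries}

Throughout, $\gamma=2(1-H)/k=1-2d$. Thus $k\gamma<1$, and $\gamma<1/2$ if
$k\ge2$. Unless otherwise stated, $c$ and $C$ are positive constants that depend
only on $k$, $H$ and their subscripts. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(\R^j)$,
and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Also,
$\widehat v(\omega)=\int e^{-i\omega x}v(x)dx$ and
$\dtv(P,Q)=\sup_B|P(B)-Q(B)|$. The Hermite polynomials with variance $w$ are
\[
\He_l(x;w)=\sum_{0\le 2j\le l}\frac{l!}{j!\,(l-2j)!}\Big(-\frac w2\Big)^jx^{l-2j}.
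\]

\subsection{The tempered Hermite kernel}

For $\lambda\ge0$ put $e^\lambda_s(x)=(s-x)_+^{d-1}e^{-\lambda(s-x)_+}$ and, for
$u\ne0$,
\[
\rho_\lambda(u)=\int_\R e^\lambda_0(x)e^\lambda_u(x)\,dx
=\int_0^\infty x^{d-1}(x+|u|)^{d-1}e^{-\lambda(2x+|u|)}dx .
\]
We also need the function
\[
\kappa(u)=\frac{d\,\Gamma(d)^2}{\pi\gamma}\int_\R
\frac{e^{i\omega u}\,d\omega}{(1+\omega^2)^{d+1}},
\qquad \kappa_0:=\kappa(0)=\frac{2^\gamma\,\Gamma(1-\gamma)}{\gamma}.
\]
It is positive definite and of class $C^1$. Both $\kappa$ and $\kappa'$ are
bounded and square integrable.

\begin{lemma}\label{rho}
(a) For $\lambda\ge0$ and $u\neq0$,
\[
0<\rho_\lambda(u)\le\rho_0(u)=\rho_0(1)|u|^{-\gamma},\qquad
|\rho_\lambda'(u)|\le C|u|^{-1-\gamma}.
\]
(b) For $0\le\lambda<\mu$ and $u\ne0$,
\begin{equation}\label{diff}
\rho_\lambda(u)-\rho_\mu(u)=R_{\lambda,\mu}(u):=
\int_{\lambda^\gamma}^{\mu^\gamma}\kappa(\sigma^{1/\gamma}u)\,d\sigma .
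\end{equation}
The function $R_{\lambda,\mu}$ is a $C^1$ covariance, with spectral density
\[
q(\omega)=\frac{\Gamma(d)^2}{2\pi}
\big[(\lambda^2+\omega^2)^{-d}-(\mu^2+\omega^2)^{-d}\big].
\]
\end{lemma}

\begin{proof}
The first assertion in (a) follows from the substitution $x=|u|y$. For $u>0$,
differentiation under the integral gives
\[
|\rho_\lambda'(u)|\le(1-d)\rho_0(u)/u+\lambda e^{-\lambda u}\rho_0(u)
\le2\rho_0(u)/u .
\]
For $\nu>0$, the integrable function $x_+^{d-1}e^{-\nu x}$ has Fourier transform
$\Gamma(d)(\nu+i\omega)^{-d}$. Hence
$\widehat\rho_\nu(\omega)=\Gamma(d)^2(\nu^2+\omega^2)^{-d}$. For $0<\lambda<\mu$
the difference
\[
\widehat\rho_\lambda(\omega)-\widehat\rho_\mu(\omega)
=2d\,\Gamma(d)^2\int_\lambda^\mu\nu(\nu^2+\omega^2)^{-d-1}d\nu
\]
is integrable. Fourier inversion and the substitutions $\omega\mapsto\nu\omega$,
$\sigma=\nu^\gamma$ give (b). The case $\lambda=0$ follows by letting
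$\lambda\downarrow0$.
\end{proof}

\subsection{Wick powers and translations}

Let $I_j$ be the multiple Wiener--It\^o integral of order $j$. For
$1\le j\le k$ and a bounded Borel function $\varphi$ with compact support, put
\[
X^\lambda_j(\varphi)=I_j\Big(\int\varphi(s)(e^\lambda_s)^{\otimes j}ds\Big),
\qquad X^\lambda_0(\varphi)=\int\varphi(s)\,ds .
\]
These variables are well defined, since $j\gamma<1$ and
\begin{equation}\label{iso}
E X_j^\lambda(\varphi)^2=j!\iint\varphi(s)\varphi(t)\rho_\lambda(s-t)^j\,ds\,dt .
\end{equation}
By (A1), all their moments, and those of their Malliavin derivatives, are
bounded uniformly in $\lambda$. By Kolmogorov's criterion,
$t\mapsto X_j^\lambda(1_{[0,t]})$ has a continuous version, which we always use.
In this notation $Z^\lambda(t)=X^\lambda_k(1_{[0,t]})$.

Write $1_i=1_{[i-1,i]}$ and $\xi_i^\lambda=X_k^\lambda(1_i)$. This sequence is
stationary. The scaling property \cite[Lemma 1]{araya} gives
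\begin{equation}\label{scaling}
\Big(\Delta^{-H}\big[Z^\lambda(i\Delta)-Z^\lambda((i-1)\Delta)\big]\Big)_{i\ge1}
\eqd\big(\xi_i^{\lambda\Delta}\big)_{i\ge1}.
\end{equation}

Now fix $\mu>0$. We call a bounded real function $v\in L^2(\R)$
\emph{admissible} if
\[
\widehat{h_v}(\omega)=\Gamma(d)^{-1}(\mu+i\omega)^d\,\widehat v(\omega)
\]
defines an element $h_v$ of $L^2(\R)$. In that case
$\int e^\mu_s(x)h_v(x)dx=v(s)$ for almost every $s$. Every $v\in C_c^\infty(\R)$
is admissible, and
\begin{equation}\label{sob}
\|h_v\|^2\le C(\|v\|^2+\|v'\|^2)\qquad\text{if }\mu\le1 .
\end{equation}
By Fubini's theorem, the contraction of the kernel of $X^\mu_j(\varphi)$ with
$h_v$ is the kernel of $X^\mu_{j-1}(\varphi v)$. Let $D$ be the Malliavin
derivative, and let $W+h$ stand for $W(\cdot)+\int_0^\cdot h$. Then (A2) gives
\begin{equation}\label{shift}
\langle DX^\mu_j(\varphi),h_v\rangle=jX^\mu_{j-1}(\varphi v),\qquad
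X^\mu_j(\varphi)(W+h_v)=\sum_{l=0}^j\binom jl X^\mu_{j-l}(\varphi v^l).
\end{equation}

\section{The process: change of the tempering factor}

In this section $0\le\lambda<\mu$. We denote by $A$ a continuous centered
stationary Gaussian process with covariance $R_{\lambda,\mu}$, independent of $W$.
Its variance is
\begin{equation}\label{w}
w=\kappa_0(\mu^\gamma-\lambda^\gamma).
\end{equation}
When $\varphi$ depends on $A$, the variable $X^\mu_j(\varphi)$ is defined
conditionally on $A$. We first show that adding $A$ to the underlying Gaussian
noise lowers the tempering factor from $\mu$ to $\lambda$.

\begin{lemma}\label{add}
In the sense of finite dimensional distributions,
\[
Z^\lambda(t)\eqd\sum_{l=0}^k\binom kl
X^\mu_{k-l}\big(1_{[0,t]}\He_l(A;w)\big),\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
For $\nu\in\{\lambda,\mu\}$ consider the stationary Gaussian process
$G^{\nu,\varepsilon}_s=\varepsilon^{-1}X_1^\nu(1_{[s,s+\varepsilon]})$, and let
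$a_{\nu,\varepsilon}$ be its variance. For $j\le k$,
\begin{equation}\label{moll}
\int\varphi(s)\He_j(G^{\nu,\varepsilon}_s;a_{\nu,\varepsilon})\,ds
\longrightarrow X^\nu_j(\varphi)\quad\text{in }L^2(\Omega)
\text{ as }\varepsilon\to0 .
\end{equation}
Indeed, the second moment of the left side and its covariance with the right
side are given by \eqref{iso}, with $\rho_\nu$ replaced by local averages of
$\rho_\nu$. These averages converge to $\rho_\nu$ away from the origin and are
bounded by $C|u|^{-\gamma}$. The same bound shows that the left side of
\eqref{moll} has $L^2$ norm at most $C_t\sup|\varphi|$ when $\varphi$ is
supported in $[0,t]$.

Let $A^\varepsilon_s=\varepsilon^{-1}\int_s^{s+\varepsilon}A_u\,du$. By
\eqref{diff}, $G^{\mu,\varepsilon}+A^\varepsilon$ has the law of
$G^{\lambda,\varepsilon}$. We apply the identity
\[
\He_k(x+y;a+b)=\sum_{l=0}^k\binom kl\He_{k-l}(x;a)\He_l(y;b)
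\]
to this sum and integrate over $[0,t]$. Since
$\sup_{[0,t]}|A^\varepsilon-A|\to0$ in every $L^p(\Omega)$, the lemma follows from
\eqref{moll}.
\end{proof}

Next we realize $A$ on a bounded window as a translation of $W$. Fix once and
for all $\chi_0\in C_c^\infty(\R)$ equal to $1$ on $[0,1]$. For an integer $N\ge1$
put $\chi(s)=\chi_0(s/N)$.

\begin{lemma}\label{cost}
(a) The function $\chi A$ is almost surely admissible, and $h=h_{\chi A}$
satisfies $E\|h\|^2<\infty$.

(b) If $k\ge2$ and $\mu/2\le\lambda<\mu\le1$, then $S=E[h\otimes h]$ satisfies
$\|S\|\le C\sqrt N(\mu^\gamma-\lambda^\gamma)$.
\end{lemma}

\begin{proof}
We have
$E|\widehat{\chi A}(\omega)|^2=\int|\widehat\chi(\omega-\zeta)|^2q(\zeta)d\zeta$.
The function $\widehat\chi$ decreases rapidly. Moreover
$\int(1+|\zeta|^{2d})q(\zeta)d\zeta<\infty$, because $q$ is integrable and is
$O(|\zeta|^{-2d-2})$ at infinity. This proves (a).

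For (b), put $K_\nu(s,t)=\chi(s)\chi(t)\kappa(\nu(s-t))$. By \eqref{diff},
\begin{equation}\label{Shat}
\widehat S(\omega,\omega')=\frac{(\mu+i\omega)^d(\mu+i\omega')^d}{\Gamma(d)^2}
\int_{\lambda^\gamma}^{\mu^\gamma}
\widehat K_{\sigma^{1/\gamma}}(\omega,\omega')\,d\sigma .
\end{equation}
Let $\ell=\min\{N,1/\mu\}\ge1$ and $\nu\in[\mu/2,\mu]$. Since $\kappa$ and
$\kappa'$ are bounded and square integrable,
\[
\|K_\nu\|^2\le CN\ell,\qquad
\mu^2\|K_\nu\|^2+\|\nabla K_\nu\|^2\le C(\mu^2+N^{-2})N\ell\le CN/\ell .
\]
As $2d<1$, H\"older's inequality and Plancherel's theorem yield
\[
\iint(\mu^2+\omega^2+\omega'^2)^{2d}|\widehat K_\nu|^2\,d\omega\,d\omega'
\le C(N\ell)^{1-2d}(N/\ell)^{2d}=CN\ell^{2\gamma-1}\le CN .
\]
Minkowski's inequality in \eqref{Shat} completes the proof.
\end{proof}

\begin{theorem}\label{equiv}
Let $k\ge1$, $0\le\lambda<\mu$, $T>0$, and let $w$ be given by \eqref{w}. On
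$C[0,T]$, the law of $Z^\lambda$ is equivalent to the law of
\[
Y(t)=\sum_{0\le2j\le k}\frac{k!}{j!\,(k-2j)!}\Big(-\frac w2\Big)^j
X^\mu_{k-2j}(1_{[0,t]}).
\]
In particular, it is equivalent to the law of $Z^\mu$ if $k=1$, and to the law of
$(Z^\mu(t)-wt)_{t\le T}$ if $k=2$.
\end{theorem}

\begin{proof}
Take $N\ge T$ and $h$ as in Lemma~\ref{cost}. Since $h$ is independent of $W$,
the Cameron--Martin theorem and Fubini's theorem show that $W+h$ and $W$ have
equivalent laws. So do $Y(W+h)$ and $Y(W)$. By \eqref{shift}, for $t\le T$,
\[
Y(t)(W+h)=\sum_{2j+m\le k}\frac{k!}{j!\,m!\,(k-2j-m)!}\Big(-\frac w2\Big)^j
X^\mu_{k-2j-m}(1_{[0,t]}A^m).
\]
Grouping the terms with $2j+m=l$ gives the sum in Lemma~\ref{add}. Hence
$Y(W+h)$ has the law of $Z^\lambda$.
\end{proof}

\begin{remark}
The term $j=0$ of $Y$ is $Z^\mu$. Over a step $\Delta$, the increment of the term
$j=1$ is smaller than that of $Z^\mu$ by a factor of order $w\Delta^\gamma$. So
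\eqref{intro} says that this perturbation can be detected as well as it could be
from $N$ independent observations, and no better.
\end{remark}

\section{Total variation: the upper bound}

In this section $k\ge2$. Put $L=18(k-1)$. We fix functions
$v_1,\dots,v_L\in C_c^\infty(0,1)$ with disjoint supports, and
$\varphi_1,\dots,\varphi_L\in C_c^\infty(0,1)$ such that $\int\varphi_l=1$ and
$v_l=1$ on the support of $\varphi_l$.

\begin{lemma}\label{neg}
For $0<\mu\le1$, the vector $G=(X^\mu_{k-1}(\varphi_l))_{l\le L}$ satisfies
$E|G|^{-8}\le C$.
\end{lemma}

\begin{proof}
For $a\in[0,1]^L$ let $h(a)=\sum_la_lh_{v_l}$. By \eqref{shift},
\[
G_l(W+h(a))=\sum_{m=0}^{k-1}\binom{k-1}{m}a_l^m\,X^\mu_{k-1-m}(\varphi_l).
\]
This is a monic polynomial of degree $k-1$ in $a_l$, and it does not involve the
other coordinates of $a$. Its modulus can be at most $\varepsilon$ only when $a_l$
is within distance $\varepsilon^{1/(k-1)}$ of one of its complex roots. By
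Fubini's theorem,
\[
\int_{[0,1]^L}P\big(|G(W+h(a))|\le\varepsilon\big)\,da
\le\big(2(k-1)\varepsilon^{1/(k-1)}\big)^L=C\varepsilon^{18}.
\]
By \eqref{sob} we have $\|h(a)\|\le C$. So (A2) shows that the integrand is at
least $cP(|G|\le\varepsilon)^2$. Therefore
$P(|G|\le\varepsilon)\le C\varepsilon^9$, which implies the lemma.
\end{proof}

Let $C_p^\infty(\R^N)$ be the space of smooth functions whose derivatives of all
orders have polynomial growth. We write
$\xi^\mu=(\xi^\mu_1,\dots,\xi^\mu_N)$ and $\eta_i^\mu=X^\mu_{k-2}(1_i)$.

\begin{lemma}\label{ibp}
For $N\ge1$, $0<\mu\le1$ and $F\in C_p^\infty(\R^N)$,
\[
\Big|\sum_{i=1}^NE\big[\partial_iF(\xi^\mu)\,\eta_i^\mu\big]\Big|
\le C\sqrt N\,\|F(\xi^\mu)\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\varphi_{i,l}(s)=\varphi_l(s-i+1)$, $G_{i,l}=X^\mu_{k-1}(\varphi_{i,l})$ and
$G_i=(G_{i,l})_{l\le L}$. Define
\[
U_{i,l}=\eta_i^\mu\,\frac{G_{i,l}}{|G_i|^2},\qquad
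u=\sum_{i=1}^N\sum_{l=1}^LU_{i,l}\,h_{\varphi_{i,l}} .
\]
We have $|U_{i,l}|\le|\eta_i^\mu|/|G_i|$, and the chain rule gives
\[
\|DU_{i,l}\|\le\frac{\|D\eta_i^\mu\|}{|G_i|}
+\frac{C|\eta_i^\mu|}{|G_i|^2}\sum_{m=1}^L\|DG_{i,m}\| .
\]
By stationarity, Lemma~\ref{neg} and H\"older's inequality, both bounds have
$L^2$ norm at most $C$. They remain valid when $|G_i|^2$ is replaced by
$|G_i|^2+\varepsilon$ in the definition of $U_{i,l}$. Letting $\varepsilon\to0$
justifies the chain rule and shows that $U_{i,l}\in\mathbb D^{1,2}$.

The functions $\varphi_{i,l}$ have disjoint supports, so \eqref{sob} gives
$\|\sum a_{i,l}h_{\varphi_{i,l}}\|^2\le C\sum a_{i,l}^2$ for real $a_{i,l}$. We
apply this to $U_{i,l}$ and, for each $x$, to $D_xU_{i,l}$. By (A3), the
divergence of $u$ satisfies
\[
E\delta(u)^2\le E\|u\|^2+E\|Du\|^2
\le C\sum_{i,l}\big(EU_{i,l}^2+E\|DU_{i,l}\|^2\big)\le CN .
\]
By \eqref{shift}, $\langle D\xi_j^\mu,h_{\varphi_{i,l}}\rangle$ equals $kG_{i,l}$
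if $j=i$, and $0$ otherwise. Hence $\langle D\xi^\mu_j,u\rangle=k\eta^\mu_j$ and
\[
k\sum_jE\big[\partial_jF(\xi^\mu)\eta_j^\mu\big]
=E\langle D[F(\xi^\mu)],u\rangle=E[F(\xi^\mu)\delta(u)] .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{prop}\label{upper}
Let $k\ge2$, $N\ge1$ and $0\le\lambda<\mu\le1$. For every
$F\in C_p^\infty(\R^N)$,
\begin{equation}\label{fisher}
|EF(\xi^\lambda)-EF(\xi^\mu)|\le C\sqrt N(\mu^\gamma-\lambda^\gamma)
\sup_{\lambda\le\nu\le\mu}\|F(\xi^\nu)\|_2 .
\end{equation}
In particular, the total variation distance between the laws of $\xi^\lambda$ and
$\xi^\mu$ is at most $C\sqrt N(\mu^\gamma-\lambda^\gamma)$.
\end{prop}

\begin{proof}
In this proof the symbol $O$ may depend on $N$ and $F$, but not on $\lambda$ or
$\mu$. Suppose first that $\lambda\ge\mu/2$. Let $A,w,h,S$ be as in Section~3, and
write $\xi=\xi^\mu$. By Lemma~\ref{add}, $\xi^\lambda\eqd\xi+V+V'$, where
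\[
V_i=kX^\mu_{k-1}(1_iA)=\langle D\xi_i,h\rangle,\qquad
V_i'=\sum_{l=2}^k\binom klX^\mu_{k-l}\big(1_i\He_l(A;w)\big).
\]
Both vectors are centered conditionally on $W$. Since
$|E[\He_l(A_s;w)\He_l(A_t;w)]|\le l!\,w^l$, formula \eqref{iso} and (A1) give
$\|V_i\|_p\le C_pw^{1/2}$ and $\|V'_i\|_p\le C_pw$. Taylor's formula therefore
yields
\begin{equation}\label{taylor}
EF(\xi^\lambda)-EF(\xi)
=\frac12\sum_{i,j}E\big[\partial_{ij}F(\xi)V_iV_j\big]+O(w^{3/2}).
\end{equation}
On the other hand, by the chain rule and \eqref{shift},
\[
\langle D^2[F(\xi)],h\otimes h\rangle=\sum_{i,j}\partial_{ij}F(\xi)V_iV_j
+k(k-1)\sum_i\partial_iF(\xi)\,X^\mu_{k-2}(1_iA^2).
\]
We take expectations, first in $A$ and then in $W$, and use (A3). This gives
\[
\sum_{i,j}E\big[\partial_{ij}F(\xi)V_iV_j\big]
=E[F(\xi)I_2(S)]-k(k-1)\,w\sum_iE\big[\partial_iF(\xi)\eta_i^\mu\big].
\]
The first term on the right is bounded by Lemma~\ref{cost}(b), and the second by
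Lemma~\ref{ibp}. From \eqref{taylor} we obtain
\begin{equation}\label{step}
|EF(\xi^\lambda)-EF(\xi^\mu)|\le C\sqrt N\,w\,\|F(\xi^\mu)\|_2+O(w^{3/2}).
\end{equation}

For general $\lambda>0$, divide $[\lambda^\gamma,\mu^\gamma]$ into $m$ equal
parts. For large $m$, \eqref{step} applies to each part, and the remainders add
up to $O(m^{-1/2})$. This proves \eqref{fisher}. The case $\lambda=0$ follows,
because $\xi^\lambda\to\xi^0$ in every $L^p(\Omega)$ by dominated convergence of
the kernels and (A1). For the last assertion, take the supremum over
$F\in C_c^\infty(\R^N)$ with $0\le F\le1$.
\end{proof}

\section{Total variation: the lower bound}

We keep $k\ge2$ and use the parameter $\tau=\lambda^\gamma\in[0,1]$. We write
$\xi_i=\xi_i^\lambda$, and $P_\tau$, $E_\tau$ for the corresponding law and
expectation. The aim is to find a polynomial $\psi$ such that $(\psi(\xi_i))$ has
summable covariances while its mean depends on $\tau$ to first order.

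\subsection{Moments and diagrams}

\begin{definition}
Let $p\ge2$ be even, and consider $p$ vertices with $k$ labelled legs each. A
\emph{$j$-diagram} is an ordered list of $j$ distinct legs, called free, together
with a partition of the other legs into pairs, called edges. No edge may join two
legs of the same vertex. We denote by $\mathcal D(p,j)$ the set of $j$-diagrams.
For an edge $e$ between the vertices $a$ and $b$ we write
$\rho_e=\rho_\lambda(s_a-s_b)$, and we set
\[
M_{p,j}(\tau)=\sum_{\pi\in\mathcal D(p,j)}\int_{[0,1]^p}\prod_{e\in\pi}\rho_e\,
ds_1\cdots ds_p .
\]
We also set $M_{0,0}=1$ and $M_{0,j}=0$ for $j\ge1$. Finally, $c_j^\tau$ is the
linear form on even polynomials given by $c_j^\tau(x^p)=M_{p,j}(\tau)$.
\end{definition}

The integrals are finite by (A5), because $k\gamma<1$. By (A4),
$c_0^\tau(\psi)=E_\tau\psi(\xi_1)$. The number $pk$ of legs is even, so
$c_j^\tau=0$ for odd $j$. By \eqref{diff}, the derivative of $\rho_\lambda(u)$
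with respect to $\tau$ is $-\kappa(\tau^{1/\gamma}u)$, which is bounded and
continuous. Hence $M_{p,j}\in C^1[0,1]$ by dominated convergence. We put
$\Lambda^\tau=\partial_\tau c_0^\tau$, and we fix an integer $J\ge1$ such that
$(2J+2)\gamma>1$.

\begin{lemma}\label{var}
Let $\mathcal V$ be a finite dimensional space of even polynomials, with a norm
$|\cdot|$. For $\psi\in\mathcal V$, $\tau\in[0,1]$ and $N\ge1$,
\[
\mathrm{Var}_\tau\Big(\frac1N\sum_{i=1}^N\psi(\xi_i)\Big)
\le C_{\mathcal V}|\psi|^2N^{-2\gamma}.
\]
If $c_{2j}^\tau(\psi)=0$ for $1\le j\le J$, then $N^{-2\gamma}$ can be replaced by
$N^{-1}$.
\end{lemma}

\begin{proof}
Let $m\ge2$, and expand $E_\tau[\xi_1^p\xi_{1+m}^{p'}]$ by (A4). A pairing with
exactly $j$ edges between the two groups of vertices is obtained by joining, in
order, the free legs of an element of $\mathcal D(p,j)$ to those of an element of
$\mathcal D(p',j)$. Each such pairing is obtained $j!$ times. The joining edges
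have weights $\rho_\lambda(m+t-s)$ with $s,t\in[0,1]$. By Lemma~\ref{rho}(a),
these weights are bounded and equal $\rho_\lambda(m)+O(m^{-1-\gamma})$, uniformly
in $\lambda$. The pairings with $j=0$ give the product of the means. By
bilinearity,
\[
\Big|\mathrm{Cov}_\tau\big(\psi(\xi_1),\psi(\xi_{1+m})\big)
-\sum_{j\ge1}\frac{c_j^\tau(\psi)^2}{j!}\rho_\lambda(m)^j\Big|
\le C_{\mathcal V}|\psi|^2m^{-1-\gamma}.
\]
The sum is finite and contains only even $j$. The covariance is thus
$O(m^{-2\gamma})$ in general, where $2\gamma<1$. Under the additional assumption
it is $O(m^{-(2J+2)\gamma}+m^{-1-\gamma})$, which is summable. The lags $m=0,1$
give bounded terms. Summing over the lags proves both assertions.
\end{proof}

The next lemma is the key step. It shows that the conditions for short memory in
Lemma~\ref{var} do not force the derivative of the mean to vanish.

\begin{lemma}\label{indep}
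For $k\ge2$, the linear forms $c_0^0,c_2^0,\dots,c_{2J}^0,\Lambda^0$ on the space
of even polynomials are linearly independent.
\end{lemma}

\begin{proof}
All quantities are evaluated at $\tau=0$, and $p$ is even.

\emph{Step 1.} We show that, for fixed even $j$ and all large $p$,
\begin{equation}\label{growth}
M_{p,j+2}\ge c\,p\,M_{p,j}>0 .
\end{equation}
Let $\pi_0$ be a $0$-diagram with $k$ edges between the vertices $2a-1$ and $2a$,
for every $a\le p/2$. Cutting $j/2$ of its edges shows that $\mathcal D(p,j)$ is
not empty. Each element of $\mathcal D(p,j)$ has $m=(pk-j)/2$ edges. Let
$\mathbb Q$ be the probability on $\mathcal D(p,j)\times[0,1]^p$ with density
$\prod_e\rho_e/M_{p,j}$. Fix $\theta>0$ with $(1+\theta)k\gamma<1$. We use (A5) in
the numerator and $\rho_e\ge\rho_0(1)$ in the denominator, and get
\[
E_{\mathbb Q}\prod_e\rho_e^{\theta}
=\frac{\sum_\pi\int\prod_e\rho_e^{1+\theta}}{\sum_\pi\int\prod_e\rho_e}\le C^m .
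\]
Two applications of Jensen's inequality now give
\[
E_{\mathbb Q}\Big[\frac1m\sum_e\log\rho_e\Big]\le C,\qquad
E_{\mathbb Q}\Big[\frac1m\sum_e\rho_e^{-1}\Big]\ge e^{-C}.
\]
Given a $j$-diagram, one of its edges and an order of the two legs of this edge,
we cut the edge and append its legs to the list of free legs. This operation is
an injection into $\mathcal D(p,j+2)$, and it divides the integrand by $\rho_e$.
Thus $M_{p,j+2}\ge2M_{p,j}E_{\mathbb Q}\sum_e\rho_e^{-1}$, and \eqref{growth}
follows.

\emph{Step 2.} For $j=0$, the image of this injection consists of the
$2$-diagrams whose free legs belong to different vertices. Since
$\partial_\tau\rho_e=-\kappa_0$ at $\tau=0$, their contribution to $M_{p,2}$ is
\[
2\sum_{\pi\in\mathcal D(p,0)}\sum_{e\in\pi}\int\prod_{e'\ne e}\rho_{e'}
=-\frac2{\kappa_0}\Lambda^0(x^p).
\]
In the remaining $2$-diagrams both free legs belong to one vertex. By (A4), with
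$\eta=X^0_{k-2}(1_{[0,1]})$,
\begin{equation}\label{Qp}
Q_p:=M_{p,2}+\frac2{\kappa_0}\Lambda^0(x^p)
=p\,k(k-1)\,E[\xi_1^{p-1}\eta],\qquad p\ge2 .
\end{equation}
The first expression also defines $Q_0=0$. We have $Q_4>0$. To see this, remove
from $\pi_0$ two edges between the vertices $1,2$ and one edge between $3,4$, and
join the two released legs of vertex $2$ to the vertices $3$ and $4$. The result
has both free legs at vertex $1$.

\emph{Step 3.} We show that
\begin{equation}\label{small}
0\le Q_p\le CM_{p,0}\qquad\text{for large }p .
\end{equation}
Let $g\in L^2(\R)$ be positive with $\|g\|=1$. The kernel of $\xi_1$ is
nonnegative and nonzero, so (A2) gives $E[\xi_1\mid I_1(g)]=a\He_k(I_1(g);1)$ with
$a>0$. The event $\{I_1(g)\ge\sqrt p\}$ has probability at least $e^{-Cp}$. Hence
$\|\xi_1\|_p\ge cp^{k/2}$ for large $p$. By (A1), $\|\eta\|_p\le Cp^{(k-2)/2}$.
H\"older's inequality in \eqref{Qp} then gives
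\[
Q_p\le Cp\,\|\xi_1\|_p^p\,\frac{\|\eta\|_p}{\|\xi_1\|_p}
\le C\|\xi_1\|_p^p=CM_{p,0}.
\]

\emph{Step 4.} Since $J\ge1$, a nontrivial linear relation between our forms can
be written, by \eqref{Qp}, as a nontrivial relation
\[
b\,Q_p+\sum_{j=0}^Jb_jM_{p,2j}=0\qquad\text{for all even }p\ge0 .
\]
Suppose that $b_j\ne0$ for some $j\ge1$, and take the largest such $j$. By
\eqref{growth} and \eqref{small}, every other term is $o(M_{p,2j})$ as
$p\to\infty$, which is impossible. So $b_1=\dots=b_J=0$. Then $p=0$ gives $b_0=0$
and $p=4$ gives $b=0$, a contradiction.
\end{proof}

\subsection{Polynomials with short memory}

Vanishing conditions such as those of Lemma~\ref{var} are unstable under
perturbations (see \cite{bai-rank}), so we let the polynomial depend on the
parameter. By Lemma~\ref{indep}, we can fix a space $\mathcal V$ of even
polynomials, of dimension $J+2$, such that $c_0^0,c_2^0,\dots,c_{2J}^0,\Lambda^0$
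is a basis of its dual. By continuity, there is $\tau_0\in(0,1]$ such that for
$\sigma\in[0,\tau_0]$ the linear system
\begin{equation}\label{system}
c_{2j}^\sigma(\psi_\sigma)=0\quad(0\le j\le J),\qquad\Lambda^0(\psi_\sigma)=1
\end{equation}
has a unique solution $\psi_\sigma\in\mathcal V$. The map
$\sigma\mapsto\psi_\sigma$ is of class $C^1$. After decreasing $\tau_0$, we may
assume that $1/2\le\Lambda^u(\psi_\sigma)\le2$ for all $u,\sigma\in[0,\tau_0]$.
These choices depend only on $k$ and $H$. For $y\in\R^N$ put
\[
\Psi_\sigma(y)=\frac1N\sum_{i=1}^N\psi_\sigma(y_i),
\]
and let $\widehat\tau(y)$ be the smallest minimizer of
$\sigma\mapsto|\Psi_\sigma(y)|$ on $[0,\tau_0]$. When the argument is omitted, it
is $\xi=(\xi_1,\dots,\xi_N)$.

\begin{prop}\label{est}
Let $k\ge2$, $N\ge1$ and $\tau\in[0,\tau_0]$. Under $P_\tau$, for all
$\sigma\in[0,\tau_0]$,
\begin{equation}\label{lin}
\Psi_\sigma=\Psi_\tau+(\tau-\sigma)(a_\sigma+\zeta_\sigma).
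\end{equation}
Here $a_\sigma\in[1/2,2]$ is deterministic, $\Psi_\tau$ and $\zeta_\sigma$ are
centered, and $\sup_\sigma|\zeta_\sigma|\le\Xi$ for a random variable $\Xi$.
For every $p\ge2$,
\begin{equation}\label{bounds}
\|\Psi_\tau\|_p\le C_pN^{-1/2},\qquad\|\Xi\|_p\le C_pN^{-\gamma}.
\end{equation}
Moreover,
\begin{equation}\label{risk}
E_\tau(\widehat\tau-\tau)^2\le C/N .
\end{equation}
\end{prop}

\begin{proof}
Since $c_0^\sigma(\psi_\sigma)=0$,
\[
E_\tau\Psi_\sigma=c_0^\tau(\psi_\sigma)=\int_\sigma^\tau\Lambda^u(\psi_\sigma)\,du
=(\tau-\sigma)a_\sigma
\]
with $a_\sigma\in[1/2,2]$. Let
$\mathcal E(\psi)=N^{-1}\sum_i(\psi(\xi_i)-E_\tau\psi(\xi_i))$. Then \eqref{lin}
holds with $\zeta_\sigma=\mathcal E(\psi_\sigma-\psi_\tau)/(\tau-\sigma)$ and
$\zeta_\tau=0$. The map $\sigma\mapsto\psi_\sigma$ is Lipschitz, so we can take
$\Xi=C\sum_\phi|\mathcal E(\phi)|$, where $\phi$ runs over a fixed basis of
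$\mathcal V$. For $p=2$, \eqref{bounds} follows from Lemma~\ref{var} and
\eqref{system}. For larger $p$ we use (A1), since the variables
$\mathcal E(\psi)$, $\psi\in\mathcal V$, lie in a fixed finite sum of chaoses.

On the event $\{\Xi\le1/4\}$, \eqref{lin} and the definition of $\widehat\tau$
give
\begin{equation}\label{good}
\tfrac14|\widehat\tau-\tau|\le|\Psi_{\widehat\tau}-\Psi_\tau|\le2|\Psi_\tau| .
\end{equation}
Hence $E_\tau(\widehat\tau-\tau)^2\le64E_\tau\Psi_\tau^2+P_\tau(\Xi>1/4)$. Now
\eqref{risk} follows from \eqref{bounds} and Markov's inequality with
$p=1/\gamma$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $k\ge2$, $H\in(1/2,1)$ and $\gamma=2(1-H)/k$. There are constants
$\varepsilon_0,c,C>0$, depending only on $k$ and $H$, with the following
property. Let $N\ge1$, $\Delta>0$ and $\lambda,\mu\in[0,\varepsilon_0/\Delta]$,
and put $z=\sqrt N\Delta^\gamma|\lambda^\gamma-\mu^\gamma|$. Then
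\begin{equation}\label{tv}
c\min\{1,z\}\le\dtv\big(P^\lambda_{N,\Delta},P^\mu_{N,\Delta}\big)
\le C\min\{1,z\},
\end{equation}
and for $z>0$ this distance is also at least $1-Cz^{-2}$. Furthermore, for every
$T>0$ and all distinct $\lambda,\mu\ge0$, the laws of $Z^\lambda$ and $Z^\mu$ on
$C[0,T]$ are mutually singular.
\end{theorem}

\begin{proof}
Take $\varepsilon_0=\tau_0^{1/\gamma}$, $\tau=(\lambda\Delta)^\gamma$ and
$\sigma=(\mu\Delta)^\gamma$, so that $z=\sqrt N|\tau-\sigma|$. By
\eqref{scaling}, the distance in \eqref{tv} is the distance between the laws of
$\xi$ under $P_\tau$ and $P_\sigma$. We denote it by $\dtv$. The upper bound is
Proposition~\ref{upper}.

Let $z>0$, and consider the event $B=\{|\widehat\tau-\tau|<|\tau-\sigma|/2\}$. By
\eqref{risk} and Chebyshev's inequality,
\[
1-\dtv\le P_\tau(B^c)+P_\sigma(B)\le Cz^{-2}.
\]
So there is a constant $z_0$ such that $\dtv\ge1/2$ when $z\ge z_0$.

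Suppose now that $z\le z_0$, and consider the polynomial $F=\sqrt N\Psi_\sigma$.
By \eqref{lin}, $|E_\tau F-E_\sigma F|\ge z/2$. For $u$ between $\sigma$ and
$\tau$, Proposition~\ref{est} with $u$ in place of $\tau$ gives
$(E_uF^4)^{1/4}\le C(1+z_0)$. For $b>0$ let $F_b=b\tanh(F/b)$. Then $|F_b|\le b$,
$|F-F_b|\le F^2/b$ and $F-F_b\in C_p^\infty(\R^N)$. By \eqref{fisher},
\[
|E_\tau(F-F_b)-E_\sigma(F-F_b)|\le Cz/b\le z/4
\]
if $b$ is a sufficiently large constant. Therefore
$z/4\le|E_\tau F_b-E_\sigma F_b|\le2b\,\dtv$. This completes the proof of
\eqref{tv}.

Finally, fix $T>0$ and $\lambda\ne\mu$, and take $\Delta=T/N$. For large $N$ we
have $\lambda\Delta,\mu\Delta\le\varepsilon_0$. Moreover
$z=T^\gamma N^{1/2-\gamma}|\lambda^\gamma-\mu^\gamma|\to\infty$, because
$\gamma<1/2$. The distance between the laws on $C[0,T]$ is at least $1-Cz^{-2}$
for all large $N$, so it equals $1$.
\end{proof}

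\begin{remark}
Take $\mu=0$. On a fixed regular grid, the limit in \cite[Lemma 8]{araya} holds in
total variation for every $k\ge2$, with the rate $\lambda^{2(1-H)/k}$ and with no
better rate. If $[0,1]$ is sampled with step $1/N$ and $(\lambda_N)$ is bounded,
then the distance between the samples of $Z^{\lambda_N}$ and $Z^0$ tends to zero
if and only if $\lambda_N=o\big(N^{1-k/(4(1-H))}\big)$.
\end{remark}

\section{An application: estimation under an unknown tempering factor}

Suppose that we observe $Z^\lambda(\Delta),\dots,Z^\lambda(N\Delta)$, and that
$k$, $H$ and the normalization in \eqref{process} are known. Let $y$ be the vector
of observed increments multiplied by $\Delta^{-H}$. We estimate $\lambda^\gamma$
by
\[
\widehat\theta_N=\Delta^{-\gamma}\,\widehat\tau(y).
\]

\begin{theorem}\label{minimax}
Let $k\ge2$, $N\ge1$, $\Delta>0$ and $0\le a<b\le\varepsilon_0/\Delta$. Then
\[
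\inf_{\widetilde\theta}\sup_{\lambda\in[a,b]}
E(\widetilde\theta-\lambda^\gamma)^2\asymp
\min\Big\{(b^\gamma-a^\gamma)^2,\frac1{N\Delta^{2\gamma}}\Big\},
\]
where the infimum is over all estimators and the implied constants depend only on
$k$ and $H$. This order is attained by the projection of $\widehat\theta_N$ onto
$[a^\gamma,b^\gamma]$. In particular, for fixed $a,b,T$ and $\Delta=T/N$, the
minimax root mean square error has order $N^{-1/2+2(1-H)/k}$ as $N\to\infty$.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{scaling} and \eqref{risk}. For the lower
bound we use Le Cam's two point argument. With $C$ as in \eqref{tv}, choose
$\lambda,\mu\in[a,b]$ such that
\[
\mu^\gamma-\lambda^\gamma=s:=
\min\big\{b^\gamma-a^\gamma,(2C\sqrt N\Delta^\gamma)^{-1}\big\}.
\]
The minimum of the measures $P^\lambda_{N,\Delta}$ and $P^\mu_{N,\Delta}$ then has
mass at least $1/2$. We integrate the inequality
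$(\widetilde\theta-\lambda^\gamma)^2+(\widetilde\theta-\mu^\gamma)^2\ge s^2/2$
with respect to this minimum. It follows that one of the two risks is at least
$s^2/8$.
\end{proof}

By Theorem~\ref{equiv}, no consistent estimator exists on a bounded interval when
$k=1$. The same is true when $k=2$ and the path carries an unknown linear drift.
From the third order on, a drift is no longer an obstacle.

\begin{prop}\label{drift}
Let $k\ge3$, $T>0$ and $\lambda\ge0$. Let $f$ be a process with Lipschitz paths,
which may depend on $Z^\lambda$. Then the statistic $\widehat\theta_N$, computed
from $Z^\lambda+f$ with $\Delta=T/N$, converges in probability to
$\lambda^\gamma$. Consequently, for $\lambda\ne\mu$ and any two such processes $f$
and $g$, the laws of $Z^\lambda+f$ and $Z^\mu+g$ on $C[0,T]$ are mutually
singular.
\end{prop}

\begin{proof}
Let $\xi$ and $y$ be the normalized increments of $Z^\lambda$ and of
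$Z^\lambda+f$. Put $\tau=(\lambda\Delta)^\gamma$, which is at most $\tau_0$ for
large $N$. We have $\max_i|y_i-\xi_i|=O_P(N^{H-1})$. The polynomials $\psi_\sigma$
have bounded degrees and coefficients, and the $\xi_i$ have bounded moments. By
the mean value theorem,
\[
\epsilon_N:=\sup_\sigma|\Psi_\sigma(y)-\Psi_\sigma(\xi)|=O_P(N^{H-1}).
\]
The definition of $\widehat\tau(y)$ gives
$|\Psi_{\widehat\tau(y)}(\xi)|\le|\Psi_\tau(\xi)|+2\epsilon_N$. As in
\eqref{good}, it follows that
$|\widehat\tau(y)-\tau|\le8|\Psi_\tau(\xi)|+8\epsilon_N$ on $\{\Xi\le1/4\}$. By
\eqref{bounds},
\[
\widehat\theta_N-\lambda^\gamma=O_P\big(N^{\gamma-1/2}+N^{\gamma-(1-H)}\big).
\]
Both exponents are negative, since $\gamma<1/2$ and $1-H=k\gamma/2>\gamma$. Two
laws under which the same statistics converge in probability to different
constants are mutually singular.
\end{proof}

We finish with the regression model of \cite[Section 6]{araya}, with the
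normalization $n^H$ that is used in the computations there:
\begin{equation}\label{reg}
Y_i=r(B_{i/n})+n^H\big[Z^\lambda((i+1)/n)-Z^\lambda(i/n)\big],
\qquad0\le i\le n-1 .
\end{equation}
Here $B$ is a fractional Brownian motion independent of $Z^\lambda$. For $k=2$ and
unknown $\lambda$, the next result shows that no estimator of $r(x)$ converges
uniformly faster than $n^{H-1}$, even over constant regression functions.

\begin{prop}
Let $k=2$, $0\le\lambda<\mu$, and let $w$ be given by \eqref{w}. There is $p_0>0$,
depending only on $H,\lambda,\mu$, with the following property. For every
$n\ge1$, $x\in\R$ and every estimator $\widehat r_n(x)$ based on
$(B_{i/n},Y_i)_{i<n}$,
\[
P\big(|\widehat r_n(x)-r(x)|\ge\tfrac12wn^{H-1}\big)\ge p_0
\]
holds in at least one of two instances of \eqref{reg}: the one with factor
$\lambda$ and $r\equiv0$, and the one with factor $\mu$ and
$r\equiv-wn^{H-1}$.
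\end{prop}

\begin{proof}
In the two instances, the data are the same function of $(B,Z^\lambda)$ and of
$(B,(Z^\mu(t)-wt)_{t\le1})$, respectively. By Theorem~\ref{equiv}, the total
variation distance between the laws of these pairs equals $1-2p_0$ for some
$p_0>0$. The two events on which the error is smaller than $wn^{H-1}/2$ are
disjoint. Hence the two error probabilities add up to at least $2p_0$.
\end{proof}

\begin{remark}
All our results concern the unfiltered Hermite kernel. Its product form is used in
Lemma~\ref{add}, and in \eqref{shift} to move one increment at a time. We do not
know the order of the distance for the other generalized kernels of \cite{araya},
or for their filtered versions.
\end{remark}

\section{Appendix: Tools from Gaussian analysis}

The facts (A1)--(A4) can be found in \cite{janson,nualart}.

\medskip\noindent
{\bf (A1) Hypercontractivity.} If $F$ belongs to the sum of the Wiener chaoses of
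order at most $q$, then $\|F\|_p\le(p-1)^{q/2}\|F\|_2$ for $p\ge2$. The same holds
for variables with values in a Hilbert space.

\medskip\noindent
{\bf (A2) Translations.} For $h\in L^2(\R)$, the laws of $W$ and $W+h$ are
equivalent, and $P(W\in B)=E[1_B(W+h)e^{-I_1(h)-\|h\|^2/2}]$. By the
Cauchy--Schwarz inequality,
\[
P(W\in B)^2\le e^{\|h\|^2}P(W+h\in B).
\]
For symmetric $f\in L^2(\R^q)$, with $\otimes_l$ the contraction of $l$ variables,
\[
\langle DI_q(f),h\rangle=qI_{q-1}(f\otimes_1h),\qquad
I_q(f)(W+h)=\sum_{l=0}^q\binom qlI_{q-l}(f\otimes_lh^{\otimes l}).
\]
If $\|h\|=1$, then
$E[I_q(f)\mid I_1(h)]=\langle f,h^{\otimes q}\rangle\He_q(I_1(h);1)$.

\medskip\noindent
{\bf (A3) Integration by parts.} For $F\in\mathbb D^{1,2}$ and
$u\in\mathbb D^{1,2}(L^2(\R))$,
\[
E[F\delta(u)]=E\langle DF,u\rangle,\qquad E\delta(u)^2\le E\|u\|^2+E\|Du\|^2 .
\]
For $F\in\mathbb D^{2,2}$ and symmetric $S\in L^2(\R^2)$, one has
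$E[FI_2(S)]=E\langle D^2F,S\rangle$.

\medskip\noindent
{\bf (A4) Diagram formula.} The expectation of a product of multiple integrals is
the sum of the complete contractions of their kernels in which no kernel is
contracted with itself. For $\varphi_1,\dots,\varphi_p\ge0$, Tonelli's theorem
turns this into
\[
E\prod_{a=1}^pX^\lambda_{j_a}(\varphi_a)
=\sum_\pi\int_{\R^p}\prod_{a=1}^p\varphi_a(s_a)\prod_{e\in\pi}\rho_e\,
ds_1\cdots ds_p .
\]
Here the vertex $a$ has $j_a$ legs, and $\pi$ runs over the pairings of all the
legs with no pair inside a vertex.

\medskip\noindent
{\bf (A5) Finner's inequality \cite{finner}.} Consider a multigraph on
$\{1,\dots,p\}$ with $m$ edges, no loops and all degrees at most $k$. For every
even Borel function $f\ge0$,
\[
\int_{[0,1]^p}\prod_{e=\{a,b\}}f(s_a-s_b)\,ds_1\cdots ds_p
\le\Big(\int_0^1\!\!\int_0^1f(s-t)^k\,ds\,dt\Big)^{m/k}.
\]

\end{document}
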